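\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate]{label=(\roman*),leftmargin=*}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathcal P_2(\R^d)}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\slope}{|\partial J|}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}

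\title{Spectra of Convex Functionals for Optimization\\ in the Wasserstein Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the value and the slope of a convex functional extend in exactly one way to a nonexpansive ``spectrum''. Let $J$ be proper, lower semicontinuous, and convex along generalized geodesics in the Wasserstein space. Then there is a unique $1$-Lipschitz map from the closure of its domain to functions of one variable, with the $L^2$ distance, whose value at $\mu$ equals $J(\mu)$ on an initial interval of length $\slope(\mu)^{-2}$. The scalar Gelbrich bound is a special case, and so is the Hoffman--Wielandt inequality in the Euclidean version. The entropy power yields a lower bound on the Wasserstein distance between any two measures in terms of the entropies of their Gaussian convolutions. This bound relaxes nonconvex information and estimation problems over Wasserstein balls to problems in one dimension. Around any center that is a Gaussian convolution, it is attained on an explicit infinite-dimensional set of spectra, with an error per coordinate that vanishes in high dimension when the smoothing is fixed and the variance per coordinate is bounded. For Gaussian priors and arbitrary centers, a water-filling formula gives the minimum Kullback--Leibler divergence over a Wasserstein ball up to a factor two in the radius, in every dimension.
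\end{abstract}

\section{Introduction}

Robust decision-making, control, and inference often call for the extreme values of a functional over a Wasserstein ball,
\begin{equation}\label{eq:problem}
\inf_{\mu\in\PP}\{F(\mu):W_2(\mu,\hat\mu)\le\eps\}.
\end{equation}
Three instances motivate this work.

\begin{example}[Information leakage]\label{ex:leak}
The owner of data with law $\hat\mu$ may perturb them within a mean-square budget $\eps^2$. An observer sees the result $X\sim\mu$ in Gaussian noise of variance $t$. The least possible leakage is \eqref{eq:problem} with the mutual information $F(\mu)=I(X;X+\sqrt tZ)$, which is concave under mixtures.
\end{example}

\begin{example}[Control with an estimation cost]\label{ex:control}
If $F(\mu)$ is the minimum mean-square error (MMSE) of $X$ given $X+\sqrt tZ$, then \eqref{eq:problem} is the power-constrained form of Witsenhausen's counterexample \cite{WV}. This objective is concave as well.
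\end{example}

\begin{example}[Inference with side information]\label{ex:inference}
If $F$ is the Kullback--Leibler (KL) divergence from a prior, then \eqref{eq:problem} selects the law closest to the prior among those compatible with the data $\hat\mu$, which may be an empirical measure \cite{VV}.
\end{example}

Lanzetti, Bolognani, and D\"orfler \cite{LBD} developed first-order optimality conditions for \eqref{eq:problem}. These certify a global optimum when the Lagrangian is convex along generalized geodesics, and they solve Example~\ref{ex:inference} when prior and center are both Gaussian. For the worst-case mean--standard deviation risk, that paper uses a certificate of another kind, namely Gelbrich's bound \cite{Gel}. For laws on $\R$ with means $m,m'$ and standard deviations $\sigma,\sigma'$, it reads
\begin{equation}\label{eq:gelbrich}
(m-m')^2+(\sigma-\sigma')^2\le W_2(\mu,\mu')^2 .
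\end{equation}
This bound maps a Wasserstein ball into a disc, and so needs no convexity of the objective; see also \cite{NSFK}. However, it sees only two moments.

We show that \eqref{eq:gelbrich} belongs to a family of inequalities indexed by convex functionals. Given such a functional $J$, run its gradient flow from $\mu$. Stop as soon as the first-order condition holds with tolerance $\|\nabla J\|^2\le1/s$, and let $E_\mu(s)$ be the value reached. Our main result is
\begin{equation}\label{eq:intro}
\int\bigl(E_\mu(s)-E_\nu(s)\bigr)^2\dd s\le W_2(\mu,\nu)^2 .
\end{equation}
For the mean--standard deviation functional, \eqref{eq:intro} is exactly \eqref{eq:gelbrich}. For the largest eigenvalue of a symmetric matrix, the same construction returns all the eigenvalues, and \eqref{eq:intro} becomes the Hoffman--Wielandt inequality \cite{HW}. We therefore call $E_\mu$ the \emph{spectrum} of $\mu$. For the entropy power, the spectrum encodes the mutual information and the MMSE at every noise level.

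Our proof rests on the evolution variational inequality \cite{AGS,MS}, whose dimensional form is due to \cite{EKS}. The closest results known to us are of two kinds. The first compares two heat flows, either at equal times with a correction given by their entropy gap, or at two fixed times; see \cite{BGGK} and its references. We instead synchronize two flows by their slopes, and this choice produces the Hilbert norm in \eqref{eq:intro}. The second bounds transport to a Gaussian by integrals of information quantities \cite{Liu,IM}. In particular, \cite{IM} proves a dimensional bound that corresponds to Theorem~\ref{thm:entropic} below when one of the measures is an isotropic Gaussian, and we claim no novelty for that case. For isotropic Gaussian centers, the high-dimensional limit of Example~\ref{ex:control} is treated in \cite{GWS,CM}.

\paragraph{Contributions}
We prove \eqref{eq:intro} and show that the spectrum is the only nonexpansive extension of the first-order data of $J$ (Theorem~\ref{thm:main}). We deduce an entropic Gelbrich bound for two arbitrary measures (Theorem~\ref{thm:entropic}). We then show that this bound is nearly attained, in high dimension, on an infinite-dimensional family through any Gaussian convolution (Theorem~\ref{thm:attain}); no product structure or symmetry is required. Finally, we apply these results to the three examples. This gives a sharp continuity estimate for the mutual information, a nearly exact value for Example~\ref{ex:leak} at smoothed centers and small noise, a lower bound for Example~\ref{ex:control} at every center, and the value of Example~\ref{ex:inference} for Gaussian priors up to a factor two in the radius.

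\paragraph{Organization}
Section~\ref{sec:prelim} collects background, and Section~\ref{sec:spectrum} presents the main results. Sections~\ref{sec:dro} and~\ref{sec:kl} contain the applications, and Section~\ref{sec:concl} discusses limitations. The cited tools and all proofs are in the appendices.

\paragraph{Notation}
We write $\PP$ for the probability measures on $\R^d$ with finite second moment, $W_2$ for the quadratic Wasserstein distance, and $\bar B_\eps(\hat\mu)$ for its closed balls. The mean of $\mu$ is $m_\mu$, and $\sigma_\mu^2=\frac1d\int|x-m_\mu|^2\dd\mu$. The centered Gaussian with covariance $tI$ is $\gamma_t$, and $Z\sim\gamma_1$ is independent of all other variables. For functions on an interval, $\|\cdot\|$ is the $L^2$ norm with respect to the Lebesgue measure $\Leb$. We set $a_+=\max\{a,0\}$ and $a\wedge b=\min\{a,b\}$. Logarithms are natural.

\section{Gradient Flows and Entropy Power}\label{sec:prelim}

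\subsection{Gradient Flows}
Let $J:\PP\to(-\infty,+\infty]$ be proper and lower semicontinuous. Its \emph{slope} is
\[
\slope(\mu)=\limsup_{\nu\to\mu}\frac{(J(\mu)-J(\nu))_+}{W_2(\mu,\nu)}
\]
on $\dom J$, and $+\infty$ elsewhere. Where $J$ is differentiable, this is the $L^2(\mu)$ norm of its Wasserstein gradient.

\begin{definition}[gradient flow]
A continuous curve $(\mu_t)_{t\ge0}$ with $\mu_t\in\dom J$ for $t>0$ is a \emph{gradient flow} of $J$ if, for all $\nu\in\dom J$ and $0\le t\le t'$,
\begin{equation}\label{eq:evi}
W_2(\mu_{t'},\nu)^2-W_2(\mu_t,\nu)^2\le2\int_t^{t'}\bigl(J(\nu)-J(\mu_u)\bigr)\dd u .
\end{equation}
\end{definition}

Convexity enters only through the following hypothesis.

\begin{assumption}\label{ass}
The functional $J$ is proper and lower semicontinuous, and a gradient flow starts from every $\mu\in\overline{\dom J}$.
\end{assumption}

This holds whenever $J$ is proper, lower semicontinuous, and convex along generalized geodesics \cite[Theorem 11.2.1]{AGS}. Examples are expectations of convex functions, convex interaction energies, the negative entropy, and KL divergences from log-concave measures. The flow from $\mu$ is unique, and both the value and the slope are nonincreasing along it (Proposition~\ref{prop:flow}).

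\subsection{Entropy Power}
Let $h(\mu)\in[-\infty,\infty)$ be the differential entropy, and set
\[
\cN(\mu)=\frac{e^{2h(\mu)/d}}{2\pi e},\qquad N_\mu(t)=\cN(\mu*\gamma_t).
\]
Then $t\le N_\mu(t)\le t+\sigma_\mu^2$. For $X\sim\mu$ and $t>0$, define
\[
I_\mu(t)=\tfrac1d\,I(X;X+\sqrt tZ),\qquad M_\mu(t)=\tfrac1d\,\E\bigl|X-\E[X\mid X+\sqrt tZ]\bigr|^2 .
\]
We use the standard facts \cite{GSV,GWSV}
\begin{equation}\label{eq:immse}
I_\mu(t)=\frac12\log\frac{N_\mu(t)}t,\qquad \frac{N_\mu'(t)}{N_\mu(t)}=\frac{t-M_\mu(t)}{t^2},\qquad \lim_{t\to\infty}M_\mu(t)=\sigma_\mu^2 .
\end{equation}

\section{Spectra}\label{sec:spectrum}

\subsection{The Spectrum of a Convex Functional}
Let $J$ satisfy Assumption~\ref{ass}, and put $s_*=(\inf\slope)^{-2}\in(0,\infty]$.

\begin{definition}[spectrum]
For $\mu\in\overline{\dom J}$ with gradient flow $(\mu_t)$, and $s\in(0,s_*)$, set
\[
t_\mu(s)=\inf\{t>0:\slope(\mu_t)^2\le1/s\},\qquad E_\mu(s)=J(\mu_{t_\mu(s)}).
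\]
\end{definition}

\begin{theorem}[existence and uniqueness of a nonexpansive spectrum]\label{thm:main}
Let $J$ satisfy Assumption~\ref{ass}. Each $E_\mu$ is a real-valued nonincreasing function on $(0,s_*)$, and for all $\mu,\nu\in\overline{\dom J}$:
\begin{enumerate}
\item $E_\mu=J(\mu)$ on the possibly empty interval $(0,\slope(\mu)^{-2})$;
\item $\displaystyle\int_0^{s_*}\bigl(E_\mu(s)-E_\nu(s)\bigr)^2\dd s\le W_2(\mu,\nu)^2$.
\end{enumerate}
Up to null sets, no other map from $\overline{\dom J}$ to real-valued measurable functions on $(0,s_*)$ satisfies (i) and (ii).
\end{theorem}

Thus $J(\mu)$ plays the role of a top eigenvalue, and $\slope(\mu)^{-2}$ that of its multiplicity. Restricting the integral in (ii) to the interval in (i) gives the usual first-order inequality $J(\nu)\ge J(\mu)-\slope(\mu)W_2(\mu,\nu)$. The theorem says that the discrepancies at all other tolerances fit within the same budget. Its proof uses only \eqref{eq:evi}, so it holds in any metric space under Assumption~\ref{ass}, and in particular for proper lower semicontinuous convex functions on a Hilbert space.

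The spectrum and the convergence curve of the flow determine each other.

\begin{proposition}[water-filling]\label{prop:water}
Let $J$ satisfy Assumption~\ref{ass} and $\mu\in\overline{\dom J}$. Then $E_{\mu_t}=E_\mu\wedge J(\mu_t)$ for $t>0$. For every real $c\ge\inf J$,
\begin{equation}\label{eq:water}
\Leb\{t>0:J(\mu_t)>c\}=\int_0^{s_*}(E_\mu(s)-c)_+\dd s .
\end{equation}
\end{proposition}

\subsection{Examples of Spectra}

\begin{example}[mean--standard deviation]
Let $|w|=1$, let $m$ and $\sigma$ be the mean and standard deviation of $\langle w,x\rangle$ under $\mu$, and let $J=m+\rho\sigma$ with $\rho>0$. The flow lowers $m$ at unit speed, and $\sigma$ at speed $\rho$ until $\sigma=0$. The squared slope is first $1+\rho^2$ and then $1$. Hence $s_*=1$, with $E_\mu=m+\rho\sigma$ on $(0,\frac1{1+\rho^2})$ and $E_\mu=m-\sigma/\rho$ afterwards. If two measures differ by $\Delta m$ and $\Delta\sigma$, the left side of Theorem~\ref{thm:main}(ii) is
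\[
\frac{(\Delta m+\rho\Delta\sigma)^2+(\rho\Delta m-\Delta\sigma)^2}{1+\rho^2}=(\Delta m)^2+(\Delta\sigma)^2 .
\]
This is the certificate \eqref{eq:gelbrich} used in \cite{LBD}.
\end{example}

\begin{example}[worst outcome]
For $d=1$ and $J(\mu)=\sup\operatorname{supp}\mu$, the flow truncates $\mu$ from above. The spectrum is the decreasing quantile function on $(0,1)$. Theorem~\ref{thm:main}(ii) is then an equality for every pair of measures.
\end{example}

\begin{example}[largest eigenvalue]
Consider $J=\lambda_{\max}$ on symmetric matrices with the Frobenius norm. The flow lowers the top eigenvalues together, with squared slope $1/k$ while $k$ of them coincide. So $E_A$ is the $k$th largest eigenvalue of $A$ on $(k-1,k)$, and Theorem~\ref{thm:main}(ii) is the Hoffman--Wielandt inequality for symmetric matrices.
\end{example}

\subsection{The Entropic Spectrum}
We now take $J=-\sqrt{d\,\cN}$. Its gradient flow is a time change of $t\mapsto\mu*\gamma_t$, with squared slope $N_\mu'(t)$. Dividing its spectrum by $-\sqrt d$ leads to the following object.

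\begin{definition}[entropic spectrum]
For $\mu\in\PP$ and $q\in(0,1)$, set
\[
r_\mu(q)=\sqrt{N_\mu(t_q)},\qquad t_q=\inf\{t>0:N_\mu'(t)\le1/q\}.
\]
We write $\cR$ for the cone of nonnegative nondecreasing functions in $L^2(0,1)$.
\end{definition}

\begin{theorem}[entropic Gelbrich bound]\label{thm:entropic}
For all $d\ge1$ and $\mu,\nu\in\PP$, we have $r_\mu,r_\nu\in\cR$ and
\begin{equation}\label{eq:entropic}
W_2(\mu,\nu)^2\ge|m_\mu-m_\nu|^2+d\int_0^1\bigl(r_\mu(q)-r_\nu(q)\bigr)^2\dd q .
\end{equation}
\end{theorem}

The elements of $\cR$ are quantile functions, so the integral is a squared Wasserstein distance between two laws on the half-line. The Gaussian $\gamma_{\sigma^2}$ has the constant spectrum $\sigma$. The next result shows which quantities the spectrum controls. For $r\in\cR$ and $t>0$, let $N_r(t)$ be the unique solution $\theta$ of $\int_0^1(\theta-r^2)_+=t$.

\begin{proposition}[functionals of the entropic spectrum]\label{prop:dict}
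Let $\mu\in\PP$, $r=r_\mu$, and $t>0$. Then:
\begin{enumerate}
\item $N_\mu(t)=N_r(t)$, and $\int_0^qr^2=\sup_{u>0}(qN_\mu(u)-u)$ for every $q\in(0,1)$;
\item for $q=1/N_\mu'(t)$ and $\beta=\int_0^qr^2$, we have $qN_\mu(t)=t+\beta$, $M_\mu(t)=t\beta/(t+\beta)$, and $r^2\ge N_\mu(t)$ on $(q,1)$;
\item $r(0+)^2=\cN(\mu)$ and $\|r\|=\sigma_\mu$.
\end{enumerate}
\end{proposition}

By (iii), \eqref{eq:entropic} strengthens the bound $W_2^2\ge|m_\mu-m_\nu|^2+d(\sigma_\mu-\sigma_\nu)^2$.

\subsection{Attainment}
Consider a center $\hat\mu=\nu*\gamma_v$, with $v>0$ and an arbitrary $\nu\in\PP$. Kernel density estimates with a Gaussian kernel are of this form, and so are all nondegenerate Gaussians. Put $\hat r=r_{\hat\mu}$ and $q_0=v/\cN(\hat\mu)\in(0,1]$. We will see that $\hat r$ is constant on $(0,q_0)$, and that this part of the spectrum can be lowered at the cost predicted by \eqref{eq:entropic}. Define
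\[
\cR_v(\hat\mu)=\{r\in\cR:\ r\le\hat r\text{ on }(0,q_0),\ \ r=\hat r\text{ on }(q_0,1)\}
\]
and
\begin{equation}\label{eq:delta}
\delta=C\sqrt v\,(L/d)^{1/10},\qquad L=\log\bigl(3d+d\log(1/q_0)\bigr).
\end{equation}

\begin{theorem}[near-isometric families]\label{thm:attain}
There is a universal constant $C$ with the following property. For every $\hat\mu=\nu*\gamma_v$ there are measures $\mu^r\in\PP$, indexed by $r\in\cR_v(\hat\mu)$, such that $\mu^{\hat r}=\hat\mu$ and, for all $r,r'\in\cR_v(\hat\mu)$,
\[
\|r_{\mu^r}-r\|\le\delta,\qquad \Bigl|\tfrac1{\sqrt d}W_2(\mu^r,\mu^{r'})-\|r-r'\|\Bigr|\le\delta .
\]
If $\hat\mu=\gamma_v$, then $\cR_v(\hat\mu)$ consists of all $r\in\cR$ bounded by $\sqrt v$, and $\mu^r=\gamma_{\sigma^2}$ when $r$ is a constant $\sigma$.
\end{theorem}

Since $1/q_0\le\sigma_{\hat\mu}^2/v$, the error vanishes as $d\to\infty$ if $v$ is fixed and $\sigma_{\hat\mu}$ is bounded. In particular, any two bounded elements of $\cR$ are limits of spectra of pairs of measures for which \eqref{eq:entropic}, divided by $d$, is asymptotically an equality. The measures $\mu^r$ are obtained by rescaling the layers of a successive refinement code \cite{EC}. The information curves of layered codes are studied in \cite{BS}.

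\section{Application to Optimization over Wasserstein Balls}\label{sec:dro}

Theorem~\ref{thm:main} maps every Wasserstein ball into an $L^2$ ball. It therefore bounds \eqref{eq:problem} for any objective that depends on $\mu$ through a spectrum. We carry this out for the entropic spectrum, with radius $\eps\sqrt d$, so that $\eps^2$ is the budget per coordinate.

\begin{corollary}[reduction to one dimension]\label{cor:reduce}
Let $\hat\mu\in\PP$, $\eps>0$, and $\mathcal B=\{r\in\cR:\|r-r_{\hat\mu}\|\le\eps\}$. For $f:\cR\to\R$, put $V=\inf\{f(r_\mu):\mu\in\bar B_{\eps\sqrt d}(\hat\mu)\}$. Then:
\begin{enumerate}
\item $V\ge\inf_{\mathcal B}f$;
\item if $\hat\mu=\nu*\gamma_v$ and $f$ is $K$-Lipschitz, then $V\le\inf_{\mathcal B\cap\cR_v(\hat\mu)}f+2K\delta$;
\item if $\hat\mu=\gamma_{\sigma^2}$, $f$ is continuous, and $\sigma>0$, $\eps$, $f$ are fixed, then $V\to\inf_{\mathcal B}f$ as $d\to\infty$.
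\end{enumerate}
\end{corollary}

No convexity or monotonicity of $f$ is needed. For instance, $f$ may combine the variance and the mutual informations at several noise levels, with arbitrary signs.

\subsection{Mutual Information}
Our first estimate holds for all pairs of measures. Unlike the continuity estimates of \cite{PW}, it involves no moments.

\begin{proposition}[sharp modulus of continuity]\label{prop:modulus}
For all $\mu,\nu\in\PP$ and $t>0$,
\[
|I_\mu(t)-I_\nu(t)|\le\operatorname{arsinh}\frac{W_2(\mu,\nu)}{2\sqrt{d\,t}} .
\]
Equality holds for $\mu=\gamma_{\sigma_1^2}$ and $\nu=\gamma_{\sigma_2^2}$ with $\sigma_1\sigma_2=t$.
\end{proposition}

For smoothed centers and small noise, Example~\ref{ex:leak} has a closed-form value up to the error \eqref{eq:delta}.

\begin{proposition}[least leakage]\label{prop:leak}
Let $\hat\mu=\nu*\gamma_v$, and let $t,\eps>0$ satisfy $t+\eps^2\le\eps\sqrt v$. Then
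\[
0\le\inf_{\mu\in\bar B_{\eps\sqrt d}(\hat\mu)}I_\mu(t)-\frac12\log\frac{\cN(\hat\mu)}{t+\eps^2}\le\frac\delta{\sqrt t}.
\]
\end{proposition}

The left inequality also follows from Shannon's lower bound on the rate--distortion function. The right one shows that, in this regime, the center matters only through its entropy.

\subsection{Estimation Error}
For Example~\ref{ex:control}, the relaxation reduces to a search over one scalar.

\begin{proposition}[transport cost of a prescribed MMSE]\label{prop:mmse}
Let $\mu,\hat\mu\in\PP$, $t>0$, and $\hat r=r_{\hat\mu}$. Write $M_\mu(t)=t\beta/(t+\beta)$ with $\beta\ge0$. Then
\[
\frac{W_2(\mu,\hat\mu)^2}d\ge\Gamma(\beta):=\inf_{0<q\le1}\left\{\Bigl(\|\hat r\|_{L^2(0,q)}-\sqrt\beta\Bigr)^2+\int_q^1\Bigl(\sqrt{\tfrac{t+\beta}q}-\hat r(p)\Bigr)_+^2\dd p\right\}.
\]
If $\hat\mu=\gamma_{\sigma^2}$, then for each $\beta\ge0$ there are $\mu_d\in\PP$ with $M_{\mu_d}(t)\to t\beta/(t+\beta)$ and $W_2(\mu_d,\hat\mu)^2/d\to\Gamma(\beta)$ as $d\to\infty$.
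\end{proposition}

The bound holds for every center and dimension. The last statement shows that nothing is lost in the Gaussian setting of \cite{GWS,CM}.

\section{Minimum Divergence on Wasserstein Balls}\label{sec:kl}

Let $\pi$ be a nondegenerate Gaussian prior, let $\hat\mu\in\PP$, and let $\hat E$ be the spectrum of $\hat\mu$ for $J=\KL(\cdot|\pi)$. By \eqref{eq:water}, it is determined by the decay of the divergence along the Ornstein--Uhlenbeck flow from $\hat\mu$. Define the water level
\[
\ell(\eps)=\min\{c\ge0:\|(\hat E-c)_+\|\le\eps\}.
\]

\begin{theorem}[value up to a factor two in the radius]\label{thm:kl}
For every nondegenerate Gaussian $\pi$ on $\R^d$, every $\hat\mu\in\PP$, and every $\eps>0$,
\[
\ell(\eps)\le\inf_{\mu\in\bar B_\eps(\hat\mu)}\KL(\mu|\pi)\le\ell(\eps/2).
\]
Moreover, $\|\hat E\|\le W_2(\hat\mu,\pi)\le2\|\hat E\|$.
\end{theorem}

\begin{remark}
The lower bounds need only one gradient flow and have analogues for every convex functional. The upper bounds adapt the drift coupling of F\"ollmer and Lehec \cite{Fol,Leh}, and they have no such analogue. Indeed, take $J(\mu)=\int|x|^p\dd\mu$ on $\R$ with $p\ge2$, and let $\hat\mu$ be the Dirac mass at $1$. The distance to the minimizer is $1$, whereas $\|\hat E\|=p^{-1/2}$.
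\end{remark}

\section{Conclusions}\label{sec:concl}

Every functional with gradient flows in the sense of \eqref{eq:evi} has a unique nonexpansive spectrum, obtained by stopping the flow at approximate first-order conditions. This extends Gelbrich's certificate from two moments to objectives such as mutual information and estimation error. We do not claim that the resulting relaxation is exact in general. For the entropic spectrum, we proved attainment only in high dimension, around Gaussian convolutions, and on the set $\cR_v(\hat\mu)$. The exponent in \eqref{eq:delta} was not optimized, and we do not know whether the factor two in Theorem~\ref{thm:kl} is sharp.

\appendix
\section{Technical Preliminaries}

\begin{proposition}[properties of gradient flows {\cite[Theorem 3.5]{MS}}]\label{prop:flow}
Let $J$ satisfy Assumption~\ref{ass}. The gradient flow $(\mu_t)$ from $\mu$ is unique. With $e(t)=J(\mu_t)$ and $g(t)=\slope(\mu_t)$, the following hold for $t>0$ and $\nu\in\dom J$:
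\begin{enumerate}
\item $e$ is convex and nonincreasing on $(0,\infty)$, and $e(0+)=J(\mu)$;
\item the flow is locally Lipschitz on $(0,\infty)$, its right metric derivative is $g(t)$, and the right derivative of $e$ is $-g(t)^2$;
\item $J(\nu)\ge e(t)-g(t)W_2(\mu_t,\nu)$;
\item $e(t)\le J(\nu)+W_2(\mu,\nu)^2/(2t)$ and $g(t)^2\le\slope(\nu)^2+W_2(\mu,\nu)^2/t^2$.
\end{enumerate}
\end{proposition}

In particular, $g$ is nonincreasing and bounded by $\slope(\mu)$. As $t\to\infty$, we have $e(t)\to\inf J$ and $g(t)^{-2}\to s_*$.

\begin{lemma}[strong functional representation \cite{LE}]\label{lem:sfrl}
Let $X,Y$ be random vectors with $I=I(X;Y)<\infty$. There are a random element $\Omega$ independent of $X$ and a measurable map $\phi$ such that $(X,\phi(X,\Omega))$ has the law of $(X,Y)$. Moreover, $\phi(X,\Omega)$ is discrete given $\Omega$, with Shannon entropy
\[
H(\phi(X,\Omega)\mid\Omega)\le I+\log(I+1)+4 .
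\]
\end{lemma}

If $V$ is discrete, then $h(Y)\le H(V)+h(Y\mid V)$. Since Gaussians maximize entropy for a given second moment, every function $\psi$ satisfies
\begin{equation}\label{eq:shannon}
\cN(\operatorname{law}Y)\le e^{2H(V)/d}\cdot\tfrac1d\,\E|Y-\psi(V)|^2 .
\end{equation}

\begin{lemma}[time reversal \cite{Fol,CCGL}]\label{lem:reverse}
Let $\pi$ be centered Gaussian with covariance $A^{-1}$, and let $\mathrm dX_t=-AX_t\dd t+\sqrt2\dd B_t$ with $\KL(\operatorname{law}X_0|\pi)<\infty$. Let $f_t$ be the density of $X_t$ with respect to $\pi$. For $T>0$, the process $\bar X_s=X_{T-s}$ satisfies
\[
\mathrm d\bar X_s=\bigl(-A\bar X_s+2\nabla\log f_{T-s}(\bar X_s)\bigr)\dd s+\sqrt2\dd\bar B_s
\]
for a Brownian motion $\bar B$ independent of $\bar X_0$.
\end{lemma}

\section{Proofs}

\subsection{Proofs for Section~\ref{sec:spectrum}}

We keep the notation $e,g$ of Proposition~\ref{prop:flow}. For $s<s_*$, the time $t_\mu(s)$ is finite, and it is nondecreasing in $s$. If $t_\mu(s)=0$, then $g$ is bounded and so $J(\mu)=e(0+)<\infty$. Hence $E_\mu$ is real-valued and nonincreasing.

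\begin{proof}[Proof of Proposition~\ref{prop:water}]
By uniqueness of the flow, $t_{\mu_t}(s)=(t_\mu(s)-t)_+$. This gives the first claim.

If $c\ge J(\mu)$, both sides of \eqref{eq:water} vanish. Let $\inf J<c<J(\mu)$, and let $T$ be the first time with $e(T)=c$. Then $g>0$ on $(0,T)$. We have $sg(u)^2\le1$ for $u>t_\mu(s)$, and $sg(u)^2>1$ for $u<t_\mu(s)$. Therefore
\[
(E_\mu(s)-c)_+=\int_0^T\mathbf 1\{sg(u)^2\le1\}\,g(u)^2\dd u .
\]
Since $g(u)^{-2}\le s_*$, integrating over $s\in(0,s_*)$ gives $T$. The case $c=\inf J$ follows by monotone convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Statement (i) holds because $g\le\slope(\mu)$, so that $t_\mu(s)=0$ on the stated interval. We prove (ii) in three steps, and then uniqueness.

\emph{Step 1: parametrization by levels.} We may assume that $J(\mu)$ and $J(\nu)$ are finite. The general case follows by applying the result to $\mu_t,\nu_t$ and letting $t\downarrow0$, using Proposition~\ref{prop:water} and Fatou's lemma. It also suffices to bound the integral over $(0,S)$ for a fixed $S<s_*$.

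For $a\in[E_\mu(S),J(\mu)]$, let $\mu^a$ be the first point of the flow from $\mu$ at which $J=a$, and put
\[
q_\mu(a)=\Leb\{s:E_\mu(s)>a\}\le S .
\]
By \eqref{eq:water}, the flow reaches $\mu^a$ at time $\int_a^{J(\mu)}q_\mu(c)\dd c$. Define $\nu^b$ and $q_\nu(b)$ in the same way, and set
\[
D(a,b)=W_2(\mu^a,\nu^b)^2-\Psi(a,b),\qquad\Psi(a,b)=\int_0^S(E_\mu\wedge a-E_\nu\wedge b)^2\dd s .
\]
We must show that $D(J(\mu),J(\nu))\ge0$.

At the lowest levels $a=E_\mu(S)$ and $b=E_\nu(S)$, we have $\Psi(a,b)=S(a-b)^2$. Proposition~\ref{prop:flow}(iii) with $t\downarrow t_\mu(S)$ gives $a-b\le S^{-1/2}W_2(\mu^a,\nu^b)$. The same bound holds for $b-a$. Thus
\begin{equation}\label{eq:end}
D(E_\mu(S),E_\nu(S))\ge0 .
\end{equation}

\emph{Step 2: lowering one level.} Let $a'<a$. Apply \eqref{eq:evi} with the comparison point $\nu^b$, and change variables from time to level:
\[
W_2(\mu^{a'},\nu^b)^2-W_2(\mu^a,\nu^b)^2\le2\int_{a'}^a(b-c)\,q_\mu(c)\dd c .
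\]
The set $\{E_\mu>c\}$ is an initial interval of length $q_\mu(c)$, so
\[
\Psi(a,b)-\Psi(a',b)=2\int_{a'}^a\int_0^{q_\mu(c)}\bigl(c-E_\nu(s)\wedge b\bigr)\dd s\dd c .
\]
Adding the two relations, we obtain
\begin{equation}\label{eq:step}
D(a',b)-D(a,b)\le2(a-a')\int_0^{q_\mu(a')}(b-E_\nu(s))_+\dd s .
\end{equation}
The symmetric estimate holds when $b$ is lowered.

\emph{Step 3: synchronization.} Partition both level intervals with mesh at most $\eta$. Starting from $(J(\mu),J(\nu))$, lower one coordinate at a time to its next partition point. If both next points $a'$ and $b'$ exist, lower $a$ when $q_\mu(a')\le q_\nu(b')$, and lower $b$ otherwise. If only one exists, lower that coordinate.

Consider a step that lowers $a$. If $b'$ exists, then $E_\nu>b'\ge b-\eta$ on $(0,q_\mu(a'))$. If not, then $b=E_\nu(S)\le E_\nu$ on $(0,S)$. In both cases the right side of \eqref{eq:step} is at most $2S\eta(a-a')$. Steps that lower $b$ are symmetric. Summing over all steps and using \eqref{eq:end} gives
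\[
D(J(\mu),J(\nu))\ge-2S\eta\bigl(J(\mu)-E_\mu(S)+J(\nu)-E_\nu(S)\bigr).
\]
Letting $\eta\downarrow0$ proves (ii).

\emph{Step 4: uniqueness.} Let $\tilde E$ satisfy (i) and (ii), fix $\mu$, and put $\psi(t)=\tilde E_{\mu_t}-\tilde E_\mu$. By (ii), $\psi$ is a continuous curve in $L^2(0,s_*)$ with $\psi(0)=0$. It is locally Lipschitz for $t>0$, and $\|\psi'(t)\|\le g(t)$ for almost every $t$.

Let $t'>t$. By (i) and the monotonicity of $g$, we have $\psi(t')-\psi(t)=e(t')-e(t)$ on $(0,g(t)^{-2})$. Hence $\psi'(t)=-g(t)^2$ on that interval. This part of $\psi'(t)$ already has norm $g(t)$, so $\psi'(t)$ vanishes elsewhere. Consequently, $\psi$ does not depend on the choice of $\tilde E$. Finally, $\tilde E_\mu=e(t)-\psi(t)$ on $(0,g(t)^{-2})$, and these intervals exhaust $(0,s_*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropic}]
The entropy is upper semicontinuous on $\PP$, so $J=-\sqrt{d\,\cN}$ is finite and lower semicontinuous. We verify Assumption~\ref{ass}. This amounts to the dimensional inequality of \cite{EKS}, which we rederive by scaling.

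Write $\rho_t=\mu*\gamma_t$, $a(t)=\sqrt{N_\mu(t)}$, and $b=\sqrt{\cN(\nu)}$, and assume first that $b>0$. The curve $t\mapsto\rho_{2t}$ is the gradient flow of $-h$ \cite[Section 11.2]{AGS}. Let $\nu_c$ be the dilation of $\nu$ by $c>0$. With upper right derivatives, we have for $t>0$
\[
\frac{\mathrm d}{\mathrm dt}W_2(\rho_t,\nu_c)^2\le h(\rho_t)-h(\nu_c)=d\log\frac{a(t)}{cb}.
\]
Expanding the quadratic cost gives
\[
W_2(\rho_t,\nu_c)^2=c\,W_2(\rho_t,\nu)^2+(1-c)\int|x|^2\dd\rho_t+(c^2-c)\int|x|^2\dd\nu .
\]
The second moment of $\rho_t$ grows at rate $d$. Choosing $c=a(t)/b$ yields
\begin{equation}\label{eq:dimevi}
\frac{\mathrm d}{\mathrm dt}W_2(\rho_t,\nu)^2\le d\Bigl(1-\frac b{a(t)}\Bigr).
\end{equation}
The integrated form of \eqref{eq:dimevi} extends to $b=0$, by applying it to $\nu*\gamma_u$ and letting $u\downarrow0$.

Define a new time $\vartheta(t)=\frac{\sqrt d}2\int_0^ta(u)^{-1}\dd u$. It is a homeomorphism of $[0,\infty)$ because $t\le a(t)^2\le t+\sigma_\mu^2$. In this time, the right side of \eqref{eq:dimevi} becomes $2\sqrt d(a-b)=2(J(\nu)-J(\rho_t))$, which is \eqref{eq:evi}.

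By Proposition~\ref{prop:flow}(ii), the squared slope at $\rho_t$ is $\sqrt d\,a'(t)/\vartheta'(t)=N_\mu'(t)$. In particular $N_\mu$ is concave, which is Costa's inequality \cite{Cos}. The bounds on $N_\mu$ force $N_\mu'(t)\downarrow1$. Thus $s_*=1$ and $E_\mu=-\sqrt d\,r_\mu$, and Theorem~\ref{thm:main} gives $d\|r_\mu-r_\nu\|^2\le W_2(\mu,\nu)^2$.

A Dirac mass has spectrum $0$, so $r_\mu\in\cR$. Finally, centering both measures leaves their spectra unchanged and lowers $W_2^2$ by exactly $|m_\mu-m_\nu|^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dict}]
Write $N=N_\mu$.

(i) We have $(N(t)-r(q)^2)_+=\int_0^t\mathbf 1\{qN'(u)\le1\}N'(u)\dd u$. Since $N'\ge1$, integrating over $q$ gives
\begin{equation}\label{eq:fill}
\int_0^1(N(t)-r^2)_+=t\qquad(t\ge0).
\end{equation}
So $N=N_r$, and $t\ge qN(t)-\int_0^qr^2$ for all $t$ and $q$. Equality holds at $t=t_q$. If $t_q=0$, the supremum is approached as $t\downarrow0$.

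(ii) For $q=1/N'(t)$, concavity gives $r^2\le N(t)$ on $(0,q)$ and $r^2\ge N(t)$ on $(q,1)$. Then \eqref{eq:fill} reads $qN(t)=t+\beta$. By \eqref{eq:immse}, $qN(t)=t^2/(t-M_\mu(t))$, and the formula for $M_\mu$ follows.

(iii) As $q\downarrow0$ we have $t_q\to0$, and $N(0+)=\cN(\mu)$ by Proposition~\ref{prop:flow}(i). Comparison with the Dirac mass at $m_\mu$ in \eqref{eq:entropic} gives $\|r\|\le\sigma_\mu$. Conversely, $\|r\|^2\ge\beta\ge M_\mu(t)$, which tends to $\sigma_\mu^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attain}]
By scaling, take $v=1$, and put $n=\sqrt{\cN(\hat\mu)}$, so that $n^2q_0=1$. Since $N_\nu$ is concave and nonnegative,
\[
N_{\hat\mu}'(t)=N_\nu'(1+t)\le N_\nu(1)=1/q_0 .
\]
Hence $\hat r=n$ on $(0,q_0)$.

Let $k=\lfloor(d/L)^{1/5}\rfloor$. If $k<9$, take $\mu^r=\nu*\gamma_{\lambda^2}$, where $\lambda$ is the average of $r/n$ on $(0,q_0)$. By Theorem~\ref{thm:entropic}, both errors are at most $2$, which suffices for $C\ge6$. Assume from now on that $k\ge9$. As $L\ge1$,
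\begin{equation}\label{eq:zeta}
\zeta:=\frac{3k}{\sqrt d}+\frac{10k^2L}d\le13k^{-3/2}<\frac12 .
\end{equation}

\emph{Step 1: a layered code.} Let $U\sim\nu$ and $G_1,\dots,G_k\sim\gamma_{1/k}$ be independent. Put
\[
R_j=G_{j+1}+\dots+G_k,\qquad p_j=1-j/k,\qquad\hat X=U+R_0\sim\hat\mu .
\]
Then $I(\hat X;U)=\frac d2\log(1/q_0)$, and $I(R_{j-1};G_j)=\frac d2\log(p_{j-1}/p_j)$ for $1\le j<k$. Apply Lemma~\ref{lem:sfrl} to each of these pairs. Take the resulting $\Omega_0,\dots,\Omega_{k-1}$ independent of each other and of $\hat X$, and realize the variables recursively:
\[
U=\phi_0(\hat X,\Omega_0),\quad R_0=\hat X-U,\quad G_j=\phi_j(R_{j-1},\Omega_j),\quad R_j=R_{j-1}-G_j,\quad G_k=R_{k-1}.
\]
By induction their joint law is unchanged, because $R_{j-1}$ is independent of $(U,G_1,\dots,G_{j-1})$.

Write $\E_\omega$ for the expectation given $(\Omega_0,\dots,\Omega_{k-1})=\omega$. Under this conditioning, $\hat X$ still has law $\hat\mu$. For $0\le j<k$, let $H_j(\omega)$ be the conditional entropy of $(U,G_1,\dots,G_j)$, and let $D_j(\omega)=\E_\omega|R_j|^2/d$. Each use of the lemma costs at most $L+4\le5L$ beyond the mutual information. Therefore
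\[
\E H_j\le\frac d2\log\frac1{q_0p_j}+5kL .
\]

\emph{Step 2: choice of $\omega$.} By \eqref{eq:shannon} with $Y=\hat X$, the quantity $\xi_j=\frac2dH_j+\log(q_0D_j)$ is nonnegative. Since $\E D_j=p_j$, Jensen's inequality gives $\E\xi_j\le10kL/d$. Next, put
\[
\alpha(\omega)=\sum_{i,j=1}^k\Bigl|\tfrac1d\E_\omega\langle G_i,G_j\rangle-\tfrac1k\mathbf 1\{i=j\}\Bigr|+\sum_{j=0}^{k-1}\Bigl|\frac{D_j}{p_j}-1\Bigr| .
\]
The variances of $\langle G_i,G_j\rangle/d$ and $|R_j|^2/(dp_j)$ are at most $2/(k^2d)$ and $2/d$. So $\E\alpha\le2k\sqrt{2/d}$. We can therefore fix $\omega$ with $\alpha+\sum_j\xi_j\le\zeta$. For this $\omega$,
\begin{equation}\label{eq:rates}
e^{-2H_j/d}=q_0D_je^{-\xi_j}\ge\tilde q_j:=(1-\zeta)q_0p_j\qquad(0\le j<k).
\end{equation}

\emph{Step 3: the measures.} For $1\ge\lambda_1\ge\dots\ge\lambda_k\ge0$, let $\mu_\lambda$ be the law of $U+\sum_j\lambda_jG_j$ given $\omega$. Let $r^\lambda$ equal $n\lambda_j$ on $(q_0p_j,q_0p_{j-1})$ and $\hat r$ on $(q_0,1)$. The choice $\lambda\equiv1$ gives $\hat\mu$ and $\hat r$. Since $\|r^\lambda-r^{\lambda'}\|^2=\frac1k\sum_j(\lambda_j-\lambda_j')^2$ and $\alpha\le\zeta$,
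\begin{equation}\label{eq:coupling}
\tfrac1dW_2(\mu_\lambda,\mu_{\lambda'})^2\le\|r^\lambda-r^{\lambda'}\|^2+\zeta .
\end{equation}

Let $\varrho$ be the entropic spectrum of $\mu_\lambda$, and put $\Lambda_j=\frac1k\sum_{i>j}\lambda_i^2\le1$. Apply \eqref{eq:shannon} with $V=(U,G_1,\dots,G_j)$, and use \eqref{eq:rates}. This gives $\tilde q_jN_{\mu_\lambda}(t)\le\Lambda_j+\zeta+t$ for all $t>0$. By Proposition~\ref{prop:dict}(i),
\begin{equation}\label{eq:major}
\int_0^{\tilde q_j}\varrho^2\le\Lambda_j+\zeta\qquad(0\le j<k).
\end{equation}

\emph{Step 4: identification of the spectrum.} Let $\kappa=k^{-1/2}$, and suppose first that $\lambda_k\ge\kappa$. Let $\tilde r$ equal $n\lambda_j$ on $(\tilde q_j,\tilde q_{j-1})$, where $\tilde q_k=0$, and equal $\hat r$ on $(\tilde q_0,1)$. The function $\varphi=\hat r/\tilde r-1$ has the form $\sum_{j<k}c_j\mathbf 1_{(0,\tilde q_j)}$, with $c_j\ge0$ and $\sum_jc_j\le1/\kappa$. Pointwise,
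\begin{equation}\label{eq:identity}
(1+\varphi)(\varrho-\tilde r)^2=(\varrho-\hat r)^2-(\tilde r-\hat r)^2+\varphi\,(\varrho^2-\tilde r^2).
\end{equation}
We estimate the integrals of the three terms on the right. Theorem~\ref{thm:entropic} and \eqref{eq:coupling} give $\|\varrho-\hat r\|^2\le\|r^\lambda-\hat r\|^2+\zeta$. Next,
\[
\|\tilde r-\hat r\|^2=(1-\zeta)\|r^\lambda-\hat r\|^2\ge\|r^\lambda-\hat r\|^2-\zeta .
\]
Finally, $\int_0^{\tilde q_j}\tilde r^2=(1-\zeta)\Lambda_j$, so \eqref{eq:major} bounds the integral of the last term by $2\zeta/\kappa$. Hence $\|\varrho-\tilde r\|^2\le4\zeta/\kappa$.

We also have $0\le\tilde r-r^\lambda\le n$ and $\int(\tilde r-r^\lambda)\le\zeta nq_0$, so $\|\tilde r-r^\lambda\|^2\le\zeta$. Thus $\|\varrho-r^\lambda\|\le3\sqrt{\zeta/\kappa}$.

For general $\lambda$, compare with $(\max\{\lambda_j,\kappa\})_j$ by means of Theorem~\ref{thm:entropic} and \eqref{eq:coupling}. With \eqref{eq:zeta}, this gives
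\[
\|r_{\mu_\lambda}-r^\lambda\|\le2\kappa+\sqrt\zeta+3\sqrt{\zeta/\kappa}\le17k^{-1/2}.
\]

\emph{Step 5: conclusion.} Given $r\in\cR_v(\hat\mu)$, let $\lambda_j$ be the average of $r/n$ on $(q_0p_j,q_0p_{j-1})$, and set $\mu^r=\mu_\lambda$. The oscillations of $r/n$ on these intervals sum to at most $1$, so $\|r-r^\lambda\|^2\le1/k$. Hence $\|r_{\mu^r}-r\|\le18k^{-1/2}$. Averaging is nonexpansive in $L^2$, so Theorem~\ref{thm:entropic} and \eqref{eq:coupling} give
\[
\|r-r'\|-36k^{-1/2}\le\tfrac1{\sqrt d}W_2(\mu^r,\mu^{r'})\le\|r-r'\|+\sqrt\zeta .
\]
Since $k\ge\frac12(d/L)^{1/5}$, both estimates of the theorem follow. If $\hat\mu=\gamma_1$, then $q_0=1$ and $U=0$, and a constant $\lambda$ gives the law of $\lambda\hat X$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:dro}}

\begin{proof}[Proof of Corollary~\ref{cor:reduce}]
Statement (i) follows from Theorem~\ref{thm:entropic}.

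For (ii), let $r\in\mathcal B\cap\cR_v(\hat\mu)$. Then $W_2(\mu^r,\hat\mu)\le(\eps+\delta)\sqrt d$. A geodesic from $\mu^r$ to $\hat\mu$ contains a feasible $\mu$ within distance $\delta\sqrt d$ of $\mu^r$. By Theorem~\ref{thm:entropic}, $\|r_\mu-r\|\le2\delta$.

For (iii), let $r\in\mathcal B$ and $b\ge\sigma$, so that $r\wedge b\in\mathcal B$. Apply Theorem~\ref{thm:attain} to $\gamma_{b^2}$ with $v=b^2$. The resulting family contains $\gamma_{\sigma^2}$. As in (ii), we find feasible measures whose spectra converge to $r\wedge b$ as $d\to\infty$. Hence $\limsup_dV\le f(r\wedge b)$. Now let $b\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:modulus}]
Let $r,r'\in\cR$, $a=\sqrt{N_r(t)}$, and $b=\sqrt{N_{r'}(t)}$, labeled so that $a\le b$. Put $c_1=b^2/a^2-1$ and $c_2=1-a^2/b^2$. For $x,y\ge0$,
\[
(x-y)^2-c_1(a^2-x^2)+c_2(b^2-y^2)=\Bigl(\frac{bx}a-\frac{ay}b\Bigr)^2\ge0 .
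\]
It follows that $(x-y)^2\ge c_1(a^2-x^2)_+-c_2(b^2-y^2)_+$, the case $x\ge a$ being trivial. Integrating with $x=r$ and $y=r'$ gives
\begin{equation}\label{eq:sinh}
\|r-r'\|^2\ge(c_1-c_2)t=4t\sinh^2\Bigl(\log\frac ba\Bigr).
\end{equation}
The claim follows from Theorem~\ref{thm:entropic}, Proposition~\ref{prop:dict}(i), and \eqref{eq:immse}. For the two Gaussians with $\sigma_1\le\sigma_2$, we have $b^2/a^2=\sigma_2/\sigma_1$, and the right side of \eqref{eq:sinh} equals $(\sigma_1-\sigma_2)^2=W_2^2/d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:leak}]
Let $n=\sqrt{\cN(\hat\mu)}$ and $f(r)=\frac12\log(N_r(t)/t)$. By \eqref{eq:sinh}, $f$ is $1/(2\sqrt t)$-Lipschitz.

Let $r\in\mathcal B$ and $\theta=N_r(t)$. We claim that $\theta\ge n^2t/(t+\eps^2)$, and we may assume $\theta<n^2$. We have $\hat r\ge n$ and
\[
(n-x)^2-\frac{n^2-\theta}\theta(\theta-x^2)=\frac{(\theta-nx)^2}\theta\ge0 .
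\]
Integrating with $x=r$ over $\{r^2<\theta\}$ gives $\eps^2\ge t(n^2-\theta)/\theta$, which is the claim.

Conversely, put $a=nt/(t+\eps^2)$ and $q=(t+\eps^2)^2/(n\eps)^2$. The hypothesis says that $q\le q_0$. Let $r=a$ on $(0,q)$ and $r=\hat r$ elsewhere. Then $r\in\cR_v(\hat\mu)$ and $\|r-\hat r\|^2=q(n-a)^2=\eps^2$. Moreover, $N_r(t)\le a^2+t/q=n^2t/(t+\eps^2)$. Corollary~\ref{cor:reduce} concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mmse}]
Let $q=1/N_\mu'(t)$. By Proposition~\ref{prop:dict}(ii), $\|r_\mu\|_{L^2(0,q)}=\sqrt\beta$, and $r_\mu\ge\sqrt{(t+\beta)/q}$ on $(q,1)$. Split $\|r_\mu-\hat r\|^2$ at $q$, use the reverse triangle inequality on $(0,q)$, and apply Theorem~\ref{thm:entropic}.

For the Gaussian center, fix $q\in(0,1]$ and $b>b_0:=\max\{\sigma,\sqrt{(t+\beta)/q}\}$. Let $r=\sqrt{\beta/q}$ on $(0,q)$ and $r=b$ on $(q,1)$. Theorem~\ref{thm:attain} for $\gamma_{b^2}$ gives measures $\mu_d$ with $r_{\mu_d}\to r$ and $W_2(\mu_d,\gamma_{\sigma^2})/\sqrt d\to\|r-\sigma\|$.

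By \eqref{eq:sinh}, the concave functions $N_{\mu_d}$ converge pointwise to $N_r$, and $N_r(u)=(u+\beta)/q$ for $u$ near $t$. So their derivatives converge at $t$, and \eqref{eq:immse} gives $M_{\mu_d}(t)\to t\beta/(t+\beta)$. As $b\downarrow b_0$, the quantity $\|r-\sigma\|^2$ tends to the expression minimized in $\Gamma(\beta)$. A diagonal argument over $q$ and $b$ finishes the proof.
\end{proof}

\subsection{Proof for Section~\ref{sec:kl}}

\begin{proof}[Proof of Theorem~\ref{thm:kl}]
Here $s_*=\infty$ and $E_\pi=0$. Theorem~\ref{thm:main} gives $\|\hat E\|\le W_2(\hat\mu,\pi)$, so $\ell$ is well defined. If $\mu$ is feasible, then $E_\mu\le\KL(\mu|\pi)$, and hence
\[
\|(\hat E-\KL(\mu|\pi))_+\|\le\|\hat E-E_\mu\|\le\eps .
\]
This proves the lower bounds.

For the upper bounds, translate so that $\pi$ is centered, with covariance $A^{-1}$. The gradient flow $\hat\mu_t$ is the law of the process $X_t$ in Lemma~\ref{lem:reverse}, and $g(t)^2=\E|u_t|^2$ with $u_t=\nabla\log f_t(X_t)$ \cite[Section 11.2]{AGS}. We claim that, for $T>0$,
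\begin{equation}\label{eq:follmer}
W_2(\hat\mu,\hat\mu_{2T})^2\le8\int_0^Tt\,g(t)^2\dd t .
\end{equation}
It suffices to prove this for $(\hat\mu_\eta,T-\eta)$ in place of $(\hat\mu,T)$ and to let $\eta\downarrow0$. We may thus assume that $\hat\mu$ has a smooth positive density, finite divergence, and finite slope.

With $\bar X$ and $\bar B$ from Lemma~\ref{lem:reverse}, let $Y$ solve $\mathrm dY_s=-AY_s\dd s+\sqrt2\dd\bar B_s$ with $Y_0=X_T$. Then $Y_T\sim\hat\mu_{2T}$. Subtracting the two linear equations gives
\[
X_0-Y_T=2\int_0^Te^{-tA}u_t\dd t .
\]
Let $P$ be the semigroup of $X$. For $s<t$, reversibility and the identity $\nabla P_{t-s}=e^{-(t-s)A}P_{t-s}\nabla$ yield
\[
\E[u_s\mid X_t]=\frac{P_{t-s}\nabla f_s}{f_t}(X_t)=e^{(t-s)A}u_t .
\]
Consequently,
\[
\E|X_0-Y_T|^2=8\int_0^T\!\!\int_0^t\E\langle e^{-2sA}u_t,u_t\rangle\dd s\dd t\le8\int_0^Tt\,g(t)^2\dd t,
\]
which proves \eqref{eq:follmer}.

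Now let $c>\ell(\eps/2)$. If $c\ge\KL(\hat\mu|\pi)$, then $\hat\mu$ itself is feasible with value at most $c$. Otherwise, let $T$ be the first time with $e(T)=c$. Integrating \eqref{eq:water} over the levels above $c$ gives
\begin{equation}\label{eq:area}
\|(\hat E-c)_+\|^2=2\int_0^T(e(t)-e(T))\dd t=2\int_0^Tt\,g(t)^2\dd t .
\end{equation}
By \eqref{eq:follmer}, $W_2(\hat\mu,\hat\mu_{2T})\le2\|(\hat E-c)_+\|\le\eps$, while $\KL(\hat\mu_{2T}|\pi)\le c$. Letting $c\downarrow\ell(\eps/2)$ proves the upper bound on the value.

Finally, letting $c\downarrow0$ in \eqref{eq:area} gives $\|\hat E\|^2=2\int_0^\infty t\,g(t)^2\dd t$. Since $\hat\mu_{2T}\to\pi$ as $T\to\infty$, \eqref{eq:follmer} yields $W_2(\hat\mu,\pi)\le2\|\hat E\|$.
\end{proof}

\end{document}
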